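# A Short Stability Proof for Fuzzy Automata in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A fuzzy finite-state automaton (FFA) can be programmed into a second-order recurrent network whose neurons have the transition memberships as their output ranges. Omlin, Giles and Thornber gave three conditions under which such an encoding should remain correct on strings of every length. We replace their analysis of coupled iterations with two chord inequalities and one induction. Their theorem is false as printed, so we prove it with two corrections: its first condition is changed, and its bound on the number of weights is made to depend on the outdegree. Counterexamples covering every choice of weights from their alphabet show that both clauses need correction. The neurons and biases are unchanged, the second condition is weakened, and no negative weights are used.

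## 1 Introduction

### 1.1 Motivation

A sigmoidal neuron never reaches the ends of its range. A recurrent network that imitates an automaton therefore makes a small error at every step, and one must show that these errors do not accumulate. Fuzzy automata add a difficulty. Their neurons have different ranges, so a signal that is negligible for its sender may be significant for its receiver. Our aim is a stability proof that handles this difficulty and is short enough to check in full.

### 1.2 Background

Omlin and Giles [4] proved the stability of encodings of deterministic finite-state automata (DFAs) by following worst-case signals to their limits. FFAs were first treated by making them deterministic [5], and then directly, using neurons with variable output range [3]. The main result of [3] is its Theorem 6.1. The argument for it uses ten lemmas and four corollaries, several of them quoted from [4]. They involve a Lyapunov function, monotone convergence, and a comparison sequence that decouples two recurrences. We know of no other argument for neurons with variable range.

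For neurons with a common range, a simpler method is known. Šíma [6] and Carrasco, Forcada, Valdés-Muñoz and Ñeco [1] choose a low and a high interval and check that one step of the network preserves them. Carrasco, Oncina and Forcada [2] encode nondeterministic automata directly. Our induction is of this kind, and we claim no novelty for the method or for the crisp case.

What we add is the treatment of unequal ranges. We use the same two signal bounds for all neurons, whatever their ranges. The range of the receiver then cancels, and convexity gives all the required inequalities at once. There is no system of inequalities to solve and no sequence whose convergence must be proved.

### 1.3 Overview of Paper

Sections 2 and 3 define the automata and the networks. Section 4 shows that the restriction to unambiguous automata loses nothing. Section 5 states the claim of [3] and proves its corrected form, using no result from the literature. It also shows that the original conditions give stability if each neuron feeds back its output divided by its range. Section 6, which the proof does not need, shows that the claim cannot be proved as printed.

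## 2 Fuzzy Finite-State Automata

The output map of an FFA plays no part in stability, so we omit it.

**Definition 2.1** *An FFA $M$ has symbols $a_1,\dots,a_m$, states $q_1,\dots,q_n$, start state $q_1$, and memberships $\theta_{ijk}\in[0,1]$. It has a transition from $q_j$ to $q_i$ on $a_k$ if $\theta_{ijk}>0$. At time $0$ only $q_1$ is* occupied. *After $a_k$ is read, the occupied states are those reached on $a_k$ from a previously occupied state.*

We write $\theta_{min}$ and $\theta_{max}$ for the smallest and largest positive memberships. The maximum indegree $r\ge1$ is the largest number of transitions entering one state on one symbol. The maximum outdegree $D_{out}$ is the largest number leaving one state on one symbol.

**Definition 2.2** *$M$ is* unambiguous *if, for each $i$ and $k$, all transitions entering $q_i$ on $a_k$ have the same membership $\theta_{ik}$.*

If there is no such transition, we put $\theta_{ik}=\theta_{max}$.

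## 3 Representation of Fuzzy States

### 3.1 Neurons with Variable Output Range

Fix a weight strength $H>0$ and let

$$g(y)=\frac{1}{1+e^{H(1/2-y)}}.$$

This function is increasing, convex for $y\le 1/2$ and concave for $y\ge 1/2$, and $g(1/2)=1/2$.

A network has $n$ state neurons and $m$ input neurons, and starts from $S^0=(1,0,\dots,0)$. When $a_k$ is read, the $k$th input neuron has value $1$ and the others have value $0$. The second-order update is then

$$S_i^{t+1}=\theta_{ik}\,g\!\left(\frac{x_i^t}{\theta_{ik}}\right),\qquad x_i^t=\frac1H\sum_j W_{ijk}S_j^t .\tag{1}$$

This is the neuron of [3, Equation (3)], with the bias $-H/2$ contained in $g$. We call $\theta_{ik}$ the *range* of the neuron at time $t+1$.

**Definition 3.1** ([3, Definition 6.1]) *A network is* stable *if, after every nonempty string, the neurons of occupied states have outputs above half their range and all other neurons have outputs below half their range.*

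### 3.2 Programming the Transitions

We use one weight for each transition:

$$W_{ijk}=\begin{cases}H&\text{if }\theta_{ijk}>0,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

Thus $x_i^t$ is the sum of the outputs of the at most $r$ predecessors of $q_i$ on $a_k$. The construction in [3] also sets $W_{iik}=-H$ when $q_i$ has no loop on $a_k$. Section 6.1 explains why we leave these weights out.

## 4 Automata Transformation

Two FFAs are *equivalent* in the sense of [3] if, at each step of each string, the transitions they execute have the same set of memberships. The following result of [3] can be obtained by the usual state splitting that turns a Mealy machine into a Moore machine.

**Theorem 4.1** *Every FFA is equivalent to an unambiguous FFA.*

**Proof:** Take as states the pairs $(q_i,\theta)$, where $\theta$ runs over the positive memberships, and start in $(q_1,\theta_{max})$. For each transition from $q_j$ to $q_i$ on $a_k$ with membership $\theta$, join every $(q_j,\theta')$ to $(q_i,\theta)$ with the same symbol and membership. All transitions entering $(q_i,\theta)$ have membership $\theta$. By induction on the string, $q_i$ is occupied exactly when one of its copies is. Hence the same memberships are used at each step. □

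## 5 Network Stability Analysis

### 5.1 Preliminaries

The conditions of [3] refer to the fixed points $\phi_f^-<\phi_f^0<\phi_f^+$ and $\phi_h^-<\phi_h^0<\phi_h^+$ of

$$f(y)=g(ry),\qquad h(y)=g(y-\phi_f^-).$$

They also refer to two thresholds. For $0<z<1$, put

$$\lambda(z)=\log\frac{1-z}{z},\qquad D(z)=2z\bigl(1+(1-z)\lambda(z)\bigr).$$

Since $D'(z)=2(1-2z)\lambda(z)$, the function $D$ increases strictly from $0$ to $2$, with $D(1/2)=1$. For $s>1/2$, let $z$ solve $D(z)=1/s$ and put

$$H_0(s)=2\lambda(z)+\frac{2}{1-z}=\frac{1}{sz(1-z)}.\tag{3}$$

The thresholds are $H_0^-(r)=H_0(r)$ and $H_0^+(r)=sH_0(s)$ with $s=1/(1+2\phi_f^-)$.

Theorem 6.1 of [3] asserts that an unambiguous FFA has a stable network with weights in $\{-H,0,H\}$ and biases $-H/2$, provided that

$$\begin{aligned}
&\text{(C1)}\quad \phi_f^-<\frac{1}{r\theta_{max}}\Bigl(\frac12+\theta_{min}\frac{\phi_f^0}{H}\Bigr),\\
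&\text{(C2)}\quad \phi_h^+>\frac{1}{\theta_{min}}\Bigl(\frac12+\theta_{max}\phi_f^-+\frac{\phi_h^0}{H}\Bigr),\\
&\text{(C3)}\quad H>\max\bigl(H_0^-(r),H_0^+(r)\bigr).
\end{aligned}$$

It further asserts that at most $3mn$ weights, $n+1$ biases and fan-out $3m$ suffice. We keep (C3) and replace the other two conditions by

$$\text{(C1}'\text{)}\quad\theta_{max}\phi_f^-<\theta_{min}\phi_f^0,\qquad\qquad \text{(C2}'\text{)}\quad\theta_{min}\phi_h^+>\theta_{max}/2 .$$

Condition (C1′) is the correction. Condition (C2′) follows from (C2), because $\theta_{max}\le1$.

### 5.2 Two Properties of the Discriminant Function

The first lemma checks that the fixed points named in the conditions exist.

**Lemma 5.1** *Under (C3), $f$ and $h$ each have exactly three fixed points, and $\phi_f^0\le 1/2<\phi_h^0$.*

**Proof:** Both functions have the form $G(y)=1/(1+e^{K(1/2-sy)})$ with $K>H_0(s)$. For $f$ take $s=r$ and $K=H$; then, for $h$, take $s=1/(1+2\phi_f^-)$ and $K=H/s$. As $G''$ has only one zero, there are at most three fixed points. As $G(0)>0$ and $G(1)<1$, there are three if $G$ crosses the diagonal upwards, and that crossing is the middle one.

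Equation (3) gives $H_0(s)(1/2-sz)=\lambda(z)$, so $G(z)$ would equal $z$ if $K$ were $H_0(s)$. If $s>1$, then $z<1/2$ and $\lambda(z)>0$, so $G(z)<z$, while $G(1/2)>1/2$. If $s<1$, these four inequalities are reversed. In either case there is an upward crossing between $z$ and $1/2$. If $s=1$, then $G(1/2)=1/2$ and $G'(1/2)=K/4>1$. □

**Lemma 5.2** *Under (C3),*

$$g(ry)\le y\ \text{ for }\ \phi_f^-\le y\le\phi_f^0,\qquad\quad g(y)\ge y\ \text{ for }\ 1/2\le y\le\phi_h^+ .$$

**Proof:** From $g(r\phi_f^0)=\phi_f^0\le1/2$ we get $r\phi_f^0\le1/2$. So $f$ is convex on the first interval and lies below its chord, which is the diagonal. On the second interval $g$ is concave, and the inequality holds at both ends, since $g(1/2)=1/2$ and $g(\phi_h^+)\ge h(\phi_h^+)=\phi_h^+$. □

### 5.3 Network Stability

**Theorem 5.1** *Let $M$ be an unambiguous FFA with $n$ states and $m$ symbols. If (C1′), (C2′) and (C3) hold, then the network (1), (2) is stable. It has $n$ state neurons, $m$ input neurons, $n$ biases $-H/2$, and at most $D_{out}\,mn$ nonzero weights, all equal to $H$. Each state neuron has fan-out at most $D_{out}\,m$. In particular, the bounds $3mn$ and $3m$ hold whenever $D_{out}\le3$.*

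**Proof:** The counts are immediate from (2). Put $\ell=\theta_{max}\phi_f^-$ and $L=\theta_{min}\phi_h^+$. By (C1′) and (C2′), every $\theta\in[\theta_{min},\theta_{max}]$ satisfies

$$\phi_f^-\le\frac{\ell}{\theta}<\phi_f^0\le\frac12<\frac{L}{\theta}\le\phi_h^+ .\tag{4}$$

It therefore suffices to show that $S_i^t\ge L$ when $q_i$ is occupied and $S_i^t\le\ell$ when it is not. This is true at time $0$. Assume it at time $t$, let $a_k$ be read, and write $\theta=\theta_{ik}$.

If $q_i$ is unoccupied at time $t+1$, then none of its predecessors was occupied, so $x_i^t\le r\ell$. By (4) and Lemma 5.2,

$$S_i^{t+1}\le\theta\,g(r\ell/\theta)\le\theta\cdot\ell/\theta=\ell .$$

If $q_i$ is occupied, then some predecessor was occupied. All outputs are nonnegative, so $x_i^t\ge L$. By (4) and Lemma 5.2,

$$S_i^{t+1}\ge\theta\,g(L/\theta)\ge\theta\cdot L/\theta=L .\qquad\square$$

### 5.4 Consequences

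A finite weight strength always suffices if $\theta_{max}<2\theta_{min}$. This covers every automaton admitted by (C2), which forces $\theta_{min}>1/2$.

**Corollary 5.1** *If $\theta_{max}<2\theta_{min}$, the network is stable for all sufficiently large $H$.*

**Proof:** As $H\to\infty$, the function $g$ tends to the unit step at $1/2$. The signs of $f(y)-y$ and $h(y)-y$ then give $\phi_f^-\to0$, $\phi_f^0\to1/(2r)$ and $\phi_h^+\to1$. Also $H_0^+(r)\to4$. So all three hypotheses eventually hold. □

The correction to (C1) costs no more than doubling $r$ in one threshold.

**Corollary 5.2** *If (C2) and (C3) hold and $H>H_0^-(2r)$, the network is stable.*

**Proof:** By the proof of Lemma 5.1, there is a $u<1/2$ with $g(2ru)=u$, and hence $2u\le 2ru<1/2$. We have $f(u)\le u$ and $f(2u)=u<2u$. Below $1/2$, the inequality $f(y)\le y$ holds only on $[\phi_f^-,\phi_f^0]$. Thus $\phi_f^0\ge 2u\ge2\phi_f^-$. Since (C2) gives $\theta_{max}<2\theta_{min}$, condition (C1′) follows. □

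In two settings the original conditions give stability without any correction.

**Corollary 5.3** *Condition (C3) alone gives stability*

*(a) if $\theta_{min}=\theta_{max}$, and in particular for DFAs;*

*(b) for arbitrary memberships, if the neurons are modified to output $\theta_{ik}\,g(x_i^t)$ and to feed back $g(x_i^t)$.*

**Proof:** In (a), conditions (C1′) and (C2′) follow from Lemma 5.1. In (b), the signals fed back are those of the network (1), (2) with all positive memberships replaced by $1$, so (a) applies. □

**Remark.** Definition 6.2 of [3] is a stricter form of stability. It requires low signals below $\theta\phi_f^0$ and high signals above $\theta\phi_h^0$, where $\theta$ is the range. By (4), Theorem 5.1 always gives the first bound. It gives the second if (C2′) is replaced by

$$\theta_{max}\phi_h^0<\theta_{min}\phi_h^+ .$$

This is automatic for equal memberships, so Corollary 5.3 holds in the stricter sense. It also follows from (C2) whenever $\phi_h^0\le0.65$. Indeed, $\phi_h^0=\frac12+\phi_f^--\lambda(\phi_h^0)/H$, and $-\lambda(y)\le y$ for $y\le0.65$. For larger $\phi_h^0$ we do not claim that it follows from (C2).

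## 6 Counterexamples

### 6.1 Self-Inhibition

Take one symbol and the two transitions $q_1\to q_1$ and $q_1\to q_2$, both with membership $1$. With the inhibitory weights of [3], the input to the second neuron is $S_1-S_2$. After one step, $S_1=S_2=g(1)$. After two steps, $S_2=g(0)<1/2$, although $q_2$ is occupied. That network is therefore unstable for every $H$.

### 6.2 The First Condition and the Number of Weights

The next examples apply to every network of the form (1) with weights in $\{-H,0,H\}$. A neuron with no incoming transition on the current symbol may have any range in $(0,1]$.

Consider an automaton with $n$ states and *selector* symbols $d_1,\dots,d_n$. The only transition on $d_j$ is $q_1\to q_j$, with membership $1$. Every other symbol is *full*: it carries all $n^2$ transitions, with a common membership. If there is a full symbol, the automaton is unambiguous with $r=n$.

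**Lemma 6.1** *Let $a_k$ be a full symbol with membership $\theta$, and suppose that $(n-1)g(0)\le\theta/2$. Then every stable network has $W_{ijk}=H$ for all $i$ and $j$.*

**Proof:** Read $d_ja_k$. In the first step each neuron receives $-1$, $0$ or $1$. By stability, only neuron $j$ can receive $1$, so the others have outputs at most $g(0)$. If $W_{ijk}\ne H$, then in the second step neuron $i$ receives at most $(n-1)g(0)\le\theta/2$. Its output is then at most $\theta/2$, although $q_i$ is occupied. □

**Proposition 6.1** *There are an FFA and a value of $H$ that satisfy (C1)–(C3) but admit no stable network.*

**Proof:** Take $n=r=5$ and $H=9.75$, with two full symbols $\alpha$ and $\beta$ of memberships $1$ and $0.6$.

We first check the conditions. Since $D(0.021)=0.19997\ldots<1/5$, Equation (3) gives $H_0^-(5)<1/(5\cdot0.021\cdot0.979)<9.73$. The values

$$f(0.017)\approx0.01719,\qquad f(0.021)\approx0.02081,\qquad f(0.025)\approx0.02518$$

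show that $0.017<\phi_f^-<0.021<\phi_f^0<0.025$. Since $D(3/4)>1.08>1+2\phi_f^-$, we have $H_0^+(5)<16/3$. So (C3) holds.

The right side of (C1) exceeds $0.1$, so (C1) holds. From $h(0.6)>0.68$ and $h(0.98)>0.988$ we get $\phi_h^0<0.6$ and $\phi_h^+>0.98$. The right side of (C2) is less than $(0.5+0.021+0.062)/0.6<0.98$, so (C2) holds.

Now suppose that a network is stable. As $g(0)<0.008$, Lemma 6.1 forces all weights for $\alpha$ and $\beta$ to equal $H$. Read $d_2d_2$, after which no state is ever occupied. Let $y\ge0$ denote the smallest current output.

Each $\alpha$ replaces $y$ by at least $f(y)$. The iterates of $f$ from $0$ increase to $\phi_f^-$, so after enough copies of $\alpha$ we have $y>0.017$. Then $y/0.6>0.028>\phi_f^0$.

Each $\beta$ replaces $y/0.6$ by at least $f(y/0.6)$. The iterates of $f$ from $0.028$ increase to $\phi_f^+>1/2$. After enough copies of $\beta$, every neuron exceeds half its range, which is a contradiction. □

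The growth in the last two paragraphs occurs in any fully connected block of $r$ unoccupied states when the two memberships satisfy $\theta_{max}\phi_f^->\theta_{min}\phi_f^0$. For the network (1), (2), condition (C1′) is therefore best possible, apart from the case of equality.

**Proposition 6.2** *The bounds $3mn$ and $3m$ can fail for every stable network, even if all memberships are $1$ and (C1)–(C3) hold.*

**Proof:** Take $n=7$ with seven full symbols, so that $m=14$. For large $H$, the limits in the proof of Corollary 5.1 give (C1)–(C3), and Lemma 6.1 applies. A stable network then has at least $343>3mn=294$ nonzero weights, and fan-out at least $49>3m=42$. □

## 7 Conclusions

Stability of the fuzzy encoding rests on two inequalities: $g(ry)\le y$ on an interval of low values, and $g(y)\ge y$ on an interval of high values. Passing a signal between neurons of different ranges rescales it by at most $\theta_{max}/\theta_{min}$. Conditions (C1′) and (C2′) say that each interval is wide enough to absorb this factor, and one induction completes the proof. Both departures from the statement in [3] concern clauses that are false as printed.

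Our conditions use only the extreme memberships and the largest indegree. It would be useful to know how far $H$ can be lowered for a particular automaton by taking its transition graph into account.

## References

[1] R. C. Carrasco, M. L. Forcada, M. Á. Valdés-Muñoz, and R. P. Ñeco, "Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units," *Neural Computation*, vol. 12, no. 9, pp. 2129–2174, 2000.

[2] R. C. Carrasco, J. Oncina, and M. L. Forcada, "Efficient encodings of finite automata in discrete-time recurrent neural networks," in *Proceedings of the International Conference on Artificial Neural Networks*, 1999.

[3] C. W. Omlin, C. L. Giles, and K. K. Thornber, "Equivalence in knowledge representation: Automata, recurrent neural networks, and dynamical fuzzy systems," manuscript. A version by Giles, Omlin and Thornber appeared in *Proceedings of the IEEE*, vol. 87, no. 9, 1999. The statements and numbering cited here are those of the manuscript.

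[4] C. W. Omlin and C. L. Giles, "Constructing deterministic finite-state automata in recurrent neural networks," *Journal of the ACM*, vol. 43, no. 6, pp. 937–972, 1996.

[5] C. W. Omlin, K. K. Thornber, and C. L. Giles, "Fuzzy finite-state automata can be deterministically encoded into recurrent neural networks," *IEEE Transactions on Fuzzy Systems*, vol. 6, no. 1, pp. 76–89, 1998.

[6] J. Šíma, "Analog stable simulation of discrete neural networks," *Neural Network World*, vol. 7, pp. 679–686, 1997.
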